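\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\title{The Stein Estimator of the von Mises-Fisher Concentration:\\ A Short Proof of Its Limit Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fischer, Gaunt and Swan that the Stein estimator of the von Mises-Fisher concentration parameter is asymptotically normal, with their explicit variance, in every dimension. An exact formula for the error reduces the problem to a sample mean of real random variables, whose variance follows from an integration by parts on $(-1,1)$. No moment of order three or four is evaluated and no matrix function is differentiated. The same argument shows that two score matching estimators have the same limit law.
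\end{abstract}

\section{Introduction}

The von Mises-Fisher (vMF) distribution is the basic model for directions scattered around a single mode on the sphere $\mathcal{S}^{d-1}=\{x\in\mathbb{R}^d : \Vert x\Vert=1\}$, $d\geq 2$; see \cite{mardia2000directional}. Its density is proportional to $\exp(\kappa\mu^{\top}x)$, with mean direction $\mu\in\mathcal{S}^{d-1}$ and concentration $\kappa>0$. To estimate $\kappa$ by maximum likelihood one has to invert a ratio of Bessel functions. Estimators in closed form were obtained through score matching by Mardia, Kent and Laha \cite{mardia2016score}, and through Stein's method of moments \cite{ebner2025stein} by Fischer, Gaunt and Swan \cite{fischer2024sphere}.

The main distributional result of \cite{fischer2024sphere} is its Theorem 3.1, which gives the limit law of the Stein estimator of $\kappa$ explicitly. (The other two theorems of that paper are qualitative, concern the Fisher-Bingham and Watson families, and are not discussed here.) The proof in \cite{fischer2024sphere}, the only one we are aware of, computes the moments of a vMF vector $X$ up to order four in terms of Kronecker products, commutation matrices and Bessel functions of five different orders. It then assembles the covariance matrix of the $d^2+d$ entries of $(XX^{\top},X)$, differentiates the estimator in a matrix and a vector argument, and applies the delta method. A last simplification, which is not displayed there, produces the variance.

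Our proof works with the single real variable $T=\mu^{\top}X$. By polar coordinates, $T$ has a density $q(t)\propto e^{\kappa t}(1-t^2)^{(d-3)/2}$ on $(-1,1)$. The function $(1-t^2)q(t)$ tends to zero at $\pm1$ for every $d\geq2$, and its derivative is $-w(t)q(t)$, where
\begin{align} \label{def_w}
    w(t)=(d-1)t-\kappa(1-t^2).
\end{align}
Integration by parts therefore gives, for every polynomial $h$, the \textit{Stein identity}
\begin{align} \label{stein_identity}
    \mathbb{E}[w(T)h(T)]=\mathbb{E}[(1-T^2)h'(T)].
\end{align}
We show that the error of the estimator is, to first order, a multiple of the sample mean of $w(T)$. Its variance is then found by taking $h(t)=w(t)-2t$ in \eqref{stein_identity}, a choice for which the cubic terms cancel.

The tools are classical. Identity \eqref{stein_identity} is an instance of the density approach to Stein's method \cite{ebner2025stein,ley2017stein}, and it is what the spherical identity of \cite{fischer2024sphere} becomes for functions of $\mu^{\top}x$. Evaluating the mean square of a Stein operator by parts is a familiar device in the theory of diffusion operators \cite{bakry2014analysis}. For the linearization of estimating equations see \cite[Chapter 5]{vandervaart1998asymptotic}, and for the principle that a first-step estimate may have no first-order effect see \cite[Section 6]{newey1994large}. Ebner et al.\ \cite{ebner2025stein} and Nagai and Yano \cite{nagai2026geometry} use such linearizations for Stein estimators that solve as many equations as there are parameters; the estimator treated here is instead a least-squares solution with a plugged-in direction. What we add is the reduction of this estimator to $w(T)$ and the choice of test function that evaluates its variance. No result of the works just mentioned is needed in the proofs.

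Section \ref{section_vmf} defines the estimator and states the theorem, followed by a consequence for score matching. The proofs are in Appendix \ref{appendix}.

\section{von Mises-Fisher distribution} \label{section_vmf}

With respect to the surface measure on $\mathcal{S}^{d-1}$, the distribution $vM\!F(\mu,\kappa)$ has density
\begin{align*}
    p(x)=\frac{\exp(\kappa\mu^{\top}x)}{C(\kappa)}, \qquad C(\kappa)=(2\pi)^{d/2}\kappa^{1-d/2}\,\mathcal{I}_{d/2-1}(\kappa),
\end{align*}
where $\mathcal{I}_{\nu}$ is the modified Bessel function of the first kind. From now on $\mu$ and $\kappa$ denote the true parameters, $X,X_1,X_2,\ldots$ are i.i.d.\ $vM\!F(\mu,\kappa)$, and $T=\mu^{\top}X$. Differentiating $C(\kappa)=\int_{\mathcal{S}^{d-1}}\exp(\kappa\mu^{\top}x)\,dx$ and using $(\kappa^{-\nu}\mathcal{I}_{\nu}(\kappa))'=\kappa^{-\nu}\mathcal{I}_{\nu+1}(\kappa)$ (see \cite[Section 10.29]{olver2010nist}), we recover the well-known mean
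\begin{align} \label{def_rho}
    \rho:=\mathbb{E}[T]=\frac{C'(\kappa)}{C(\kappa)}=\frac{\mathcal{I}_{d/2}(\kappa)}{\mathcal{I}_{d/2-1}(\kappa)}>0.
\end{align}
We need nothing else about Bessel functions.

A bar denotes an average over $X_1,\ldots,X_n$; for instance, $\overline{w(T)}=n^{-1}\sum_{i=1}^n w(\mu^{\top}X_i)$. Let $I_d$ be the identity matrix and put
\begin{align*}
    \hat{\mu}_n=\overline{X}/\Vert\overline{X}\Vert, \qquad B_n=I_d-\overline{XX^{\top}}.
\end{align*}
The Stein estimator of \cite{fischer2024sphere} is the least-squares solution $k$ of the $d$ equations $kB_n\hat{\mu}_n=(d-1)\overline{X}$, namely
\begin{align*}
    \hat{\kappa}_n^{\mathrm{ST}}=\frac{(d-1)\hat{\mu}_n^{\top}B_n\overline{X}}{\hat{\mu}_n^{\top}B_n^2\hat{\mu}_n}.
\end{align*}
The proofs show that, almost surely, this estimator and the two below are well defined for all large $n$. They may be given any fixed value when they are not. The convergence in the next theorem, with the value of $P$, is \cite[Theorem 3.1]{fischer2024sphere}.

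\begin{Theorem} \label{theorem_main}
Let $d\geq2$, $\mu\in\mathcal{S}^{d-1}$ and $\kappa>0$. With $w$ as in \eqref{def_w} and $b=\mathbb{E}[1-T^2]$, we have
\begin{align} \label{expansion}
    \hat{\kappa}_n^{\mathrm{ST}}-\kappa=b^{-1}\,\overline{w(T)}+o_{\mathbb{P}}(n^{-1/2})
\end{align}
and $\sqrt{n}\big(\hat{\kappa}_n^{\mathrm{ST}}-\kappa\big)\overset{D}{\longrightarrow}N(0,P)$ as $n\rightarrow\infty$, where
\begin{align*}
    P=\frac{\kappa\,\mathcal{I}_{d/2-1}(\kappa)\big(2\kappa\,\mathcal{I}_{d/2-1}(\kappa)-(d+1)\mathcal{I}_{d/2}(\kappa)\big)}{(d-1)\mathcal{I}_{d/2}(\kappa)^2}.
\end{align*}
\end{Theorem}

Two further explicit estimators appear in \cite[Section 3]{fischer2024sphere}. In our notation they read
\begin{align*}
    \hat{\kappa}_n^{\mathrm{SM}}=\frac{(d-1)\hat{\mu}_n^{\top}\overline{X}}{\hat{\mu}_n^{\top}B_n\hat{\mu}_n}, \qquad
    \hat{\kappa}_n^{\mathrm{ST2}}=(d-1)\Vert B_n^{-1}\overline{X}\Vert.
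\end{align*}
The first is the hybrid score matching estimator of \cite{mardia2016score}, and the second is the norm of the full score matching estimator of $\kappa\mu$. The proof of Theorem \ref{theorem_main} covers both.

\begin{Corollary} \label{corollary_sm}
Theorem \ref{theorem_main} remains true with $\hat{\kappa}_n^{\mathrm{SM}}$ or $\hat{\kappa}_n^{\mathrm{ST2}}$ in place of $\hat{\kappa}_n^{\mathrm{ST}}$. In particular, any two of the three estimators differ by $o_{\mathbb{P}}(n^{-1/2})$.
\end{Corollary}

\begin{Remark}
On the circle, the asymptotic variance of $\hat{\kappa}_n^{\mathrm{SM}}$ was found in \cite{mardia2016score}, and its agreement with $P$ was noticed in \cite[Remark 3.2]{fischer2024sphere}. Corollary \ref{corollary_sm} extends the agreement to all $d$. It also accounts, in large samples, for the similarity between $\hat{\kappa}_n^{\mathrm{ST}}$ and $\hat{\kappa}_n^{\mathrm{ST2}}$ reported in \cite[Remark 3.3]{fischer2024sphere}.
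\end{Remark}

\appendix
\section{Proofs} \label{appendix}

\begin{proof}[Proof of Theorem \ref{theorem_main}]
\textit{Means.} Let $B=I_d-\mathbb{E}[XX^{\top}]$. The orthogonal map $x\mapsto2(\mu^{\top}x)\mu-x$ preserves the law of $X$, leaves $T$ unchanged and reverses the sign of $X-T\mu$. Hence $X-T\mu$ and $T(X-T\mu)$ have mean zero. Together with \eqref{stein_identity} for $h=1$, this gives
\begin{align} \label{means}
    \mathbb{E}[X]=\rho\mu, \qquad B\mu=b\mu, \qquad b=(d-1)\rho/\kappa>0.
\end{align}
Consequently $Z_n=(d-1)\overline{X}-\kappa B_n\mu$ is an average of bounded i.i.d.\ vectors with mean zero, and so is $\overline{X}-\rho\mu$. Both are thus $O_{\mathbb{P}}(n^{-1/2})$. The same is true of $\hat{\mu}_n-\mu$, since $\rho\Vert\hat{\mu}_n-\mu\Vert\leq2\Vert\overline{X}-\rho\mu\Vert$ by the triangle inequality.

\textit{Linearization.} By \eqref{means} and the strong law of large numbers, almost surely $\overline{X}\rightarrow\rho\mu\neq0$, $B_n\rightarrow B$ and $B_n\hat{\mu}_n\rightarrow b\mu\neq0$. So $u_n=B_n\hat{\mu}_n/\Vert B_n\hat{\mu}_n\Vert^2$ is defined for all large $n$, and
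\begin{align} \label{properties_u}
    \hat{\kappa}_n^{\mathrm{ST}}=(d-1)u_n^{\top}\overline{X}, \qquad u_n^{\top}B_n\hat{\mu}_n=1, \qquad u_n\overset{\mathrm{a.s.}}{\longrightarrow}\mu/b.
\end{align}
The first two relations give the exact formula
\begin{align*}
    \hat{\kappa}_n^{\mathrm{ST}}-\kappa=u_n^{\top}Z_n-\kappa\,u_n^{\top}B_n(\hat{\mu}_n-\mu).
\end{align*}
As $Z_n$ and $\hat{\mu}_n-\mu$ are $O_{\mathbb{P}}(n^{-1/2})$, we may replace $u_n^{\top}$ and $u_n^{\top}B_n$ by their limits $\mu^{\top}/b$ and $\mu^{\top}$ at a cost of $o_{\mathbb{P}}(n^{-1/2})$. This proves \eqref{expansion}, because $\mu^{\top}Z_n=\overline{w(T)}$ and, $\hat{\mu}_n$ and $\mu$ being unit vectors,
\begin{align*}
    \mu^{\top}(\hat{\mu}_n-\mu)=-\tfrac12\Vert\hat{\mu}_n-\mu\Vert^2=O_{\mathbb{P}}(n^{-1}).
\end{align*}

\textit{Variance.} The variable $w(T)$ is bounded and has mean zero. By \eqref{expansion}, the central limit theorem and Slutsky's lemma, $\sqrt{n}(\hat{\kappa}_n^{\mathrm{ST}}-\kappa)$ converges in law to $N(0,\mathbb{E}[w(T)^2]/b^2)$. Apply \eqref{stein_identity} to $h(t)=w(t)-2t$, for which $h'(t)=d-3+2\kappa t$:
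\begin{align*}
    \mathbb{E}[w(T)^2]&=\mathbb{E}\big[2Tw(T)+(1-T^2)(d-3+2\kappa T)\big] \\
    &=\mathbb{E}\big[2(d-1)T^2+(d-3)(1-T^2)\big]=2(d-1)-(d+1)b.
\end{align*}
Since $b=(d-1)\rho/\kappa$, the limiting variance is
\begin{align*}
    \frac{2(d-1)-(d+1)b}{b^2}=\frac{\kappa\big(2\kappa-(d+1)\rho\big)}{(d-1)\rho^2},
\end{align*}
which equals $P$ by \eqref{def_rho}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corollary_sm}]
About the estimators, the preceding proof used only \eqref{properties_u} and the fact that $\hat{\mu}_n$ is a unit vector with $\hat{\mu}_n-\mu=O_{\mathbb{P}}(n^{-1/2})$. For $\hat{\kappa}_n^{\mathrm{SM}}$, the relations \eqref{properties_u} hold with $u_n=\hat{\mu}_n/(\hat{\mu}_n^{\top}B_n\hat{\mu}_n)$, whose denominator tends almost surely to $b>0$.

For $\hat{\kappa}_n^{\mathrm{ST2}}$, note that $a^{\top}Ba=\mathbb{E}[1-(a^{\top}X)^2]>0$ for every unit vector $a$. Thus, almost surely, $B_n$ is invertible for all large $n$ and $B_n^{-1}\rightarrow B^{-1}$. The vector
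\begin{align*}
    \eta_n=(d-1)B_n^{-1}\overline{X}=\kappa\mu+B_n^{-1}Z_n
\end{align*}
then tends to $\kappa\mu$ almost surely, with error $O_{\mathbb{P}}(n^{-1/2})$. As before, its direction $v_n=\eta_n/\Vert\eta_n\Vert$ tends to $\mu$ in the same way. Take $u_n=v_n/(v_n^{\top}B_nv_n)$. Then $u_n\rightarrow\mu/b$ almost surely, $u_n^{\top}B_nv_n=1$, and $(d-1)u_n^{\top}\overline{X}=u_n^{\top}B_n\eta_n=\Vert\eta_n\Vert=\hat{\kappa}_n^{\mathrm{ST2}}$. This is \eqref{properties_u} with $v_n$ in place of $\hat{\mu}_n$.
\end{proof}

\end{document}
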